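\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}

\title{A One-Letter Proof of the Limitations of Limited Context\\
for Constituency Parsing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2021limitations} proved that parsers based on syntactic distances or on
transitions have a representational limit. If their context is bounded in one
direction, then there are probabilistic context-free grammars (PCFGs) on which
they find the max-likelihood parse with arbitrarily low probability. The proof
builds a grammar whose vocabulary and rule set grow with the look-ahead and with
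the inverse of the target probability.

We give a simpler proof, using only the textbook grammar
$S \to aSa \mid aa$. Its parses reveal where the middle of the sentence is, and
comparing two adjacent distances shows that a parser with look-ahead $L'$ gets
at most $L'+2$ of them right. The same grammar serves for every look-ahead and
both reading directions; only one rule probability changes. The theorem for
transition-based parsers follows from the one for distances.
\end{abstract}

\section{Introduction}\label{sec:intro}

Several neural parsers make their decisions while reading a sentence from left
to right. PRPN and ON-LSTM \citep{shen2018neural,shen2019ordered} score the gaps
between words with a \emph{syntactic distance}, and transition-based models
\citep{dyer2016recurrent} emit stack operations. \citet{li2021limitations}
studied both frameworks on sentences drawn from a PCFG. Their main theorem says
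that, for every look-ahead $L'$ and every $\epsilon>0$, some PCFG holds the
success probability of every such parser below $\epsilon$.

Their grammar is made to order. It has $m>1/\epsilon$ sentences, each with its
own set of non-terminals. Each sentence consists of a common prefix, bracketed
in one of $m$ ways, then $L'$ padding words that exhaust the look-ahead, then one
of $m$ marker words that identifies the bracketing. This raises a question:

\emph{How much of this construction does the theorem need?}

We show that the padding, the markers and the $m$ sets of non-terminals can all
be dropped. A single repeated word suffices, because the \emph{length} of a
sentence is already hidden from a left-to-right reader. We take a grammar whose
parses show where the middle of the sentence lies, and make every length
unlikely. Definition~\ref{def:grammar} and the proof of Theorem~\ref{thm:main}
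are the whole argument.

\section{Overview of Results}\label{sec:overview}

The parsing models and the notion of success are those of
\citet{li2021limitations}. We prove everything that we use.

\subsection{Syntactic distance}

A distance-based parser assigns a real number to each gap between adjacent
words, and splits the sentence recursively at the largest one.

\begin{theorem*}[Informal, distances with limited context]
There is a PCFG with one terminal and five rules on which a syntactic distance
that sees at most $L'$ words ahead parses at most $L'+2$ sentences correctly.
Adjusting one parameter makes their total probability arbitrarily low. The same
holds if it sees at most $L'$ words back.
\end{theorem*}

The formal statement is Theorem~\ref{thm:main}. ON-LSTM is the case $L'=0$
(Section~\ref{sec:onlstm}).

\subsection{Transition-based parsing}

\citet{li2021limitations} regard the two frameworks as having no immediate
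connection, and argue separately for each. However, the number of open
non-terminals on the stack supplies a syntactic distance.

\begin{theorem*}[Informal, transitions with limited context]
A transition-based parser can be simulated by a syntactic distance with the same
look-ahead, and so obeys the same bound.
\end{theorem*}

The formal statement is Theorem~\ref{thm:transition}.

\subsection{The counterexample family}

We put $S\to aSa \mid aa$ in Chomsky normal form. The symbol $Y$ below is a copy
of $S$, present only because this form keeps $S$ off right-hand sides.

\begin{definition}[Center-embedding PCFG]\label{def:grammar}
For $0<p<1$, the grammar $G_p$ has start symbol $S$, one terminal $a$, and rules
\[
S\to AX,\qquad Y\to AX,\qquad A\to a,\qquad
X\to\begin{cases} YA & \text{with probability } 1-p,\\
                  a  & \text{with probability } p.\end{cases}
\]
\end{definition}

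A parse tree is determined by the number $k-1\ge0$ of times it uses $X\to YA$.
So the sentences are $a^{2k}$ for $k\ge1$, and $a^{2k}$ has probability
$p(1-p)^{k-1}\le p$. These probabilities sum to $1$. The only parse of $a^{2k}$
has the shape $T_k$ given by
\[
T_1=(a\;a),\qquad T_{k+1}=(a\;(T_k\;a)).
\]
Thus $T_k$ removes words alternately from the left and right ends of the
sentence until the middle pair $w_kw_{k+1}$ remains. For example,
\[
T_2=(w_1\;((w_2\;\mathbf{w_3})\;w_4)),\qquad
T_3=(w_1\;((w_2\;((\mathbf{w_3}\;w_4)\;w_5))\;w_6)).
\]
The third word attaches to its left in $T_2$ and to its right in $T_3$. The
proof rests on this one disagreement.

\section{Related Works}\label{sec:related}

The closest work is \citet{li2021limitations}, which contains the only earlier
proof that we know of. We keep its principle that sentences with a common prefix
receive the same early decisions. That proof is short once its grammar is in
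place, and most of our saving is in the grammar. Table~\ref{tab:compare}
compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
 & \textbf{\citet{li2021limitations}} & \textbf{This paper}\\
\hline
Terminals & $2m+L'+1$ & $1$\\
Non-terminals & $5m+1$, plus more for the normal form & $4$\\
Rules & depend on $\epsilon$ and $L'$ & five fixed rules\\
Distances compared & $m$ & $2$\\
Right-to-left parsers & a mirrored grammar & the same grammar\\
Transition-based parsers & a second argument on the grammar & reduced to distances\\
\hline
\end{tabular}
\caption{The two proofs, for look-ahead $L'$ and an integer $m>1/\epsilon$.}
\label{tab:compare}
\end{table}

That a left-to-right parser cannot find the middle of a run of identical letters
is a classical idea. \citet{knuth1965} gives $S\to aAc$, $A\to bAb\mid b$ as a
grammar that is not LR($k$) for any $k$. This says that an LR parser cannot handle
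\emph{all} sentences. We add the observation that every distance-based or
transition-based parser with bounded look-ahead fails on \emph{all but boundedly
many}, which is what the probabilistic theorem requires.

Our reduction between the frameworks also has precedents.
\citet{shen2018straight} encode trees by distances. \citet{gomez2018constituent}
encode them using the number of common ancestors of adjacent words, which is the
quantity we read off the stack. \citet{gomez2020unifying} turn transition
sequences into one label per word by cutting them at the transitions that read a
word. On the empirical side, \citet{ezquerro2024partial} measure how much
accuracy constituency parsers lose when their look-ahead is bounded.

\section{Preliminaries}\label{sec:prelim}

\subsection{Probabilistic context-free grammar}

A PCFG gives each non-terminal a probability distribution over its rules. The
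probability of a parse tree is the product of its rule probabilities, and that
of a sentence is the sum over its parses. A \emph{max-likelihood parse} of a
sentence is a most probable one. Our grammars are in \emph{Chomsky normal form}
(CNF): each right-hand side is one terminal, or two non-terminals other than the
start symbol. A \emph{constituent} is the span of words below a node of the
tree.

We extend a sentence $W=w_1\dots w_n$ by a start marker $w_0$ and by end markers
$w_j$ for $j>n$. (Withholding the end markers could only weaken the parser.)

\subsection{Syntactic distance}

A syntactic distance assigns to the gap between $w_{t-1}$ and $w_t$, for
$2\le t\le n$, a real number $d_t=d(w_{t-1},w_t\mid c_t)$. Here $d$ is an
arbitrary function of the two words and a \emph{context} $c_t$. A tree is formed
by splitting the sentence at the gap of largest distance and recursing on both
parts. As in \citet{li2021limitations}, a tie for the largest distance counts as
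failure. So the distances \emph{induce} a parse $T$ exactly when
\begin{equation}\label{eq:induce}
\parbox{0.82\textwidth}{in each constituent of $T$ with two or more words, the
gap between its two children has a strictly larger distance than all its other
gaps.}
\end{equation}

\begin{definition}[Representing a PCFG, \citealp{li2021limitations}]
A distance $d$ is \emph{correct} on a sentence if it induces the max-likelihood
parse, ignoring labels. It \emph{$\epsilon$-represents} a PCFG if the sentences
on which it is correct have total probability at least $\epsilon$.
\end{definition}

\subsection{The ordered neuron architecture}

An ON-LSTM \citep{shen2019ordered} computes from $w_1,\dots,w_t$ a gate vector
$\tilde f_t$ with $0=\tilde f_{t,1}\le\dots\le\tilde f_{t,D}=1$. It parses with
the distances $d_t=D-\sum_j\tilde f_{t,j}$.

\subsection{Transition-based parsing}

A transition-based parser \citep{dyer2016recurrent} builds a tree on a stack.
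NT($X$) pushes an open non-terminal $X$, and SHIFT pushes the next word. REDUCE
closes the topmost open non-terminal, making the items above it its children.

The parser has \emph{look-ahead $L'$} if the transitions it performs at step $t$
are a function of $w_1,\dots,w_{t+L'}$ and its earlier transitions. Step $t$
reads in $w_t$, so $w_t$ must have been shifted by the end of that
step.\footnote{This timing is implicit in \citet{li2021limitations}. A parser
allowed to postpone all its work to the last step would have full context.}

\section{Representational Power of Neural Syntactic Distance Methods}
\label{sec:distance}

We first recall why full context suffices. This is Theorem~1 of
\citet{li2021limitations}, with essentially their proof. The main theorem does
not depend on it.

\begin{theorem}[Full context]\label{thm:full}
Let $T$ be a parse tree of a CNF grammar, and let $h_t$ be the number of common
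ancestors of $w_{t-1}$ and $w_t$ in $T$. Then the distances $d_t=-h_t$ induce
$T$. Hence every PCFG in CNF is $1$-represented by a distance with context
$c_t=(W,t)$.
\end{theorem}

\begin{proof}
Take a node with two children. The words on either side of the gap between the
children share just that node and its ancestors. Any other adjacent pair below
the node also shares one of the children. So \eqref{eq:induce} holds. For the
last claim, let $T$ be the max-likelihood parse of $W$.
\end{proof}

We now prove the main theorem, Theorem~2 of \citet{li2021limitations}.

\begin{theorem}[Limitation of left-to-right distances]\label{thm:main}
Let $L'\ge0$ be an integer, let $0<\epsilon\le1$, and put $p=\epsilon/(L'+3)$.
Every syntactic distance $d$ with context
\[
c_t=(w_0,w_1,\dots,w_{t+L'})
\]
is correct on at most $L'+2$ sentences of $G_p$, and so does not
$\epsilon$-represent $G_p$.
\end{theorem}

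\begin{proof}
Suppose that $d$ is correct on both $a^{2k}$ and $a^{2m}$, where
$L'+2\le k<m$. Apply \eqref{eq:induce} to one constituent of each parse, written
as its two children:
\begin{align*}
&T_k \text{ contains } (w_k\,w_{k+1})\,(w_{k+2}),
  &&\text{so } d_{k+1}<d_{k+2} \text{ on } a^{2k};\\
&T_m \text{ contains } (w_k)\,(w_{k+1}\,w_{k+2}\dots w_{2m+1-k}),
  &&\text{so } d_{k+1}>d_{k+2} \text{ on } a^{2m}.
\end{align*}
But $d_{k+1}$ and $d_{k+2}$ depend only on the first $k+2+L'\le 2k$ words, which
are the same in both sentences. This is a contradiction.

So $d$ is correct on at most one $a^{2k}$ with $k\ge L'+2$, and there are only
$L'+1$ shorter sentences. Each sentence has probability at most $p$, and
$(L'+2)p<\epsilon$.
\end{proof}

\begin{remark}[Right-to-left parsing]
The same grammar defeats distances with unbounded right context and bounded left
context. Number the words from the right end, so that the context is again
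$(w_0,\dots,w_{t+L'})$. The parses still remove words from the two ends in turn,
now starting with the highest-numbered word. The parse of $a^{2k}$ contains
$(w_{k-1}w_kw_{k+1})(w_{k+2})$, and that of $a^{2m}$ contains
$(w_k)(w_{k+1}\dots w_{2m-k})$. These force the same two inequalities.
\end{remark}

\begin{remark}[Known length]
Neither Theorem~\ref{thm:main} nor the original statement gives the parser the
sentence length, but that variant follows too. Concatenate two independent
copies of $G_p$, over letters $a$ and $b$. Every sentence $a^{2k}b^{2N-2k}$ of
length $2N$ has probability $p^2(1-p)^{N-2}$. For fixed $N$, the proof above
shows that $d$ is correct on at most $L'+2$ of them. Summing over $N\ge2$ gives
the bound $(L'+2)p$ again.
\end{remark}

\section{Representational Power of the Ordered Neuron Architecture}
\label{sec:onlstm}

Theorems~3 and~4 of \citet{li2021limitations} follow directly.

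\begin{theorem}[ON-LSTM]\label{thm:onlstm}
Every parse tree of a CNF grammar is induced by some sequence of gate vectors.
However, for $0<\epsilon\le1$, no distance computed by an ON-LSTM
$\epsilon$-represents $G_{\epsilon/3}$.
\end{theorem}

\begin{proof}
Since $1\le h_t\le n-1$, the vectors $\tilde f_t=(0,h_t/n,1)$ are valid gates.
They give $d_t=2-h_t/n$, which induces the tree by Theorem~\ref{thm:full}. An
ON-LSTM computes $d_t$ from $w_1,\dots,w_t$, so Theorem~\ref{thm:main} applies
with $L'=0$.
\end{proof}

\section{Representational Power of Transition-Based Parsing}
\label{sec:transition}

With full context a parser can output any tree. It writes out the bracketing,
using NT for each opening bracket, SHIFT for each word and REDUCE for each
closing bracket. With limited context we obtain Theorem~5 of
\citet{li2021limitations} by a simulation that works for every grammar.

\begin{theorem}[Limitation of left-to-right transitions]\label{thm:transition}
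For every transition-based parser with look-ahead $L'$, there is a syntactic
distance with context $(w_0,\dots,w_{t+L'})$ that induces the parser's output
whenever that output is a parse tree of a CNF grammar. Hence, for
$0<\epsilon\le1$ and $p=\epsilon/(L'+3)$, the parser returns the max-likelihood
parse of a sentence drawn from $G_p$ with probability less than $\epsilon$.
\end{theorem}

\begin{proof}
Let $-d_t$ be the number of non-terminals on the stack that stay open from the
SHIFT of $w_{t-1}$ to the SHIFT of $w_t$. (If the run fails before then, put
$d_t=0$.) This number is determined by the first $t$ steps, which by induction
are determined by $w_1,\dots,w_{t+L'}$. A non-terminal is an ancestor of exactly
the words shifted while it is open. So $d_t=-h_t$ for the output tree, and these
distances induce that tree by Theorem~\ref{thm:full}. Now apply
Theorem~\ref{thm:main}.
\end{proof}

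For a parser that reads from right to left, mirror the simulation and use the
first remark after Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

All three limitation theorems of \citet{li2021limitations} follow from one fact:
a parser that cannot see the end of a sentence does not know when it has passed
the middle. The limitation therefore appears already in an unambiguous grammar
with one word and five rules.

The original construction keeps two advantages that are not part of the
theorems. Its language is finite, with sentences of length about
$1/\epsilon+L'$, whereas our sentences have mean length $2(L'+3)/\epsilon$. It
also imitates prepositional attachment, whereas ours relies on deep
center-embedding, which is rare in natural language. It would be interesting to
have comparable bounds for grammars estimated from treebanks.

\begin{thebibliography}{9}

\bibitem[Dyer et~al.(2016)]{dyer2016recurrent}
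Chris Dyer, Adhiguna Kuncoro, Miguel Ballesteros, and Noah~A. Smith.
\newblock Recurrent neural network grammars.
\newblock In \emph{Proceedings of NAACL-HLT}, pages 199--209, 2016.

\bibitem[Ezquerro et~al.(2024)]{ezquerro2024partial}
Ana Ezquerro, Carlos G\'omez-Rodr\'iguez, and David Vilares.
\newblock From partial to strictly incremental constituent parsing.
\newblock arXiv:2402.02782, 2024.

\bibitem[G\'omez-Rodr\'iguez and Vilares(2018)]{gomez2018constituent}
Carlos G\'omez-Rodr\'iguez and David Vilares.
\newblock Constituent parsing as sequence labeling.
\newblock In \emph{Proceedings of EMNLP}, pages 1314--1324, 2018.

\bibitem[G\'omez-Rodr\'iguez et~al.(2020)]{gomez2020unifying}
Carlos G\'omez-Rodr\'iguez, Michalina Strzyz, and David Vilares.
\newblock A unifying theory of transition-based and sequence labeling parsing.
\newblock In \emph{Proceedings of COLING}, 2020. arXiv:2011.00584.

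\bibitem[Knuth(1965)]{knuth1965}
Donald~E. Knuth.
\newblock On the translation of languages from left to right.
\newblock \emph{Information and Control}, 8(6):607--639, 1965.

\bibitem[Li and Risteski(2021)]{li2021limitations}
Yuchen Li and Andrej Risteski.
\newblock The limitations of limited context for constituency parsing.
\newblock In \emph{Proceedings of ACL-IJCNLP}, pages 2675--2687, 2021.
arXiv:2106.01580.

\bibitem[Shen et~al.(2018a)]{shen2018straight}
Yikang Shen, Zhouhan Lin, Athul~Paul Jacob, Alessandro Sordoni, Aaron Courville,
and Yoshua Bengio.
\newblock Straight to the tree: Constituency parsing with neural syntactic
distance.
\newblock In \emph{Proceedings of ACL}, pages 1171--1180, 2018a.

\bibitem[Shen et~al.(2018b)]{shen2018neural}
Yikang Shen, Zhouhan Lin, Chin-Wei Huang, and Aaron Courville.
\newblock Neural language modeling by jointly learning syntax and lexicon.
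\newblock In \emph{Proceedings of ICLR}, 2018b.

\bibitem[Shen et~al.(2019)]{shen2019ordered}
Yikang Shen, Shawn Tan, Alessandro Sordoni, and Aaron Courville.
\newblock Ordered neurons: Integrating tree structures into recurrent neural
networks.
\newblock In \emph{Proceedings of ICLR}, 2019.

\end{thebibliography}

\end{document}
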